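# The Price of Being Parameter-Free: Federated Stochastic Approximation with Unequal and Unknown Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling $T$ Markovian samples from each of $N$ agents can reduce the error of TD learning and related algorithms by a factor of $N$. The available guarantees, however, are governed by the agent whose chain mixes slowest. If the agents share a solution, a server that knew their mixing times $\tau_1\le\dots\le\tau_N$ could reweight them and reach the error $1/(T\sum_i\tau_i^{-1})$. We determine how much of this gain survives when the mixing times are unknown. We give a parameter-free algorithm, built from running means and Polyak–Ruppert averaging, whose mean squared error is $\tilde O(\Psi)$, where
$$\Psi=\min_{1\le m\le N}\Big\{\frac{\tau_m}{mT}+\frac{\tau_{N-m+1}^2+\dots+\tau_N^2}{m^2T^2}\Big\}.$$
No estimator can beat $\Psi$ by more than logarithmic factors, provided at least $\tau_N^2/T$ agents are within a factor of two of the slowest. Thus, not knowing the mixing times is essentially free when $\tau_N\le\sqrt T$, and can cost a factor of $\tau_N^2/T$ beyond that threshold.

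**Index Terms.** Federated learning, Markov processes, stochastic approximation, minimax estimation.

## I. Introduction

In Federated Learning (FL), several agents fit one model while keeping their data local. In reinforcement learning and in simulation, each agent's data is a trajectory of a Markov chain. A central finding is that this dependence does not prevent a linear speedup. Federated Temporal Difference (TD) learning and Q-learning reach a mean squared error of order $1/(NT)$ after $T$ steps at each of $N$ agents [2]–[4].

Agents that seek the same solution may nevertheless mix at very different speeds. They may run different samplers for one distribution, or random walks on differently connected copies of one dataset. An agent with mixing time $\tau_i$ supplies about $T/\tau_i$ effective samples, so the federation holds about $T\sum_i\tau_i^{-1}$ of them. The analyses in [1]–[4] instead use one mixing constant that bounds every chain. A sharper analysis cannot remove this loss: the equally weighted time average can have variance of order $\sum_i\tau_i/(N^2T)$, which the slow agents dominate.

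Weights proportional to $1/\tau_i$ would repair this, but mixing times are rarely known. For a single chain, they need not be known in order to tune an algorithm [6], [7]. Naskar, Thoppe, Negi, and Gupta [1] established the same for federated TD learning. Their idea has two parts. An unknown auxiliary quantity, the average reward, is estimated by a running mean that does not depend on the main iterate. The main iterate uses a universal stepsize, and Polyak–Ruppert (PR) averaging [5] restores the optimal rate. Their bound still depends on the slowest chain. Recent work on federated linear stochastic approximation addresses other questions, namely inference [8] and personalization [9].

Statistics offers a close relative of our problem: estimating a common mean from sources with unknown variances. The classical solutions are for Gaussian replicates [10], [11], and the modern single-sample theory assumes Gaussian or symmetric noise [12], [13]. Without symmetry, weighting by estimated variances is known to be hazardous [14]. Markov noise shows why. A chain with mixing time $L$ may make an excursion of length $L$ about once every $T$ steps. With constant probability it then looks independent throughout the run, while its time average is off by $L/T$.

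To our knowledge, the following question is therefore open, even for a scalar mean. *Can a parameter-free federated method use all the effective samples that its agents hold? If not, what is the best possible rate?*

Our contributions are the following.

- **A parameter-free rate led by the fast agents.** For linear stochastic approximation, which includes TD learning, we attain $\tilde O(\Psi)$ up to a heterogeneity gap, with $O(d\log N)$ memory per agent. The rate $\Psi$ never exceeds $2\tau_N/(NT)$, and it can be smaller by a factor of order $\sqrt T$.
- **A matching lower bound.** The rate $\Psi$ is minimax optimal up to logarithms whenever the slowest class has at least $\tau_N^2/T$ members. This holds even for estimators that see all the trajectories and know the list of mixing times, but not which agent has which.
- **A threshold at $\sqrt T$.** If $\tau_N\le\sqrt T$, our algorithm matches the informed server up to logarithms. Above this threshold, there are federations for which no parameter-free method does.

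Table I places these results among the earlier ones.

**Table I. Finite-time guarantees under Markov noise.**

| Reference | Federated | Universal stepsize | Mixing enters through | Lower bound for unequal mixing |
|---|---|---|---|---|
| Li et al., 2026 [7] | ✗ | ✓ | the single chain | – |
| Khodadadian et al., 2022 [2] | ✓ | ✗ | the slowest agent | ✗ |
| Wang et al., 2024 [3] | ✓ | ✗ | the slowest agent | ✗ |
| Naskar et al., 2025 [1] | ✓ | ✓ | the slowest agent | ✗ |
| **This work** | ✓ | ✓ | $\Psi$ | ✓ |

## II. Setup and Problem Formulation

Agent $i\in[N]$ observes $T\ge3$ steps of a finite Markov chain $(x^i_t)$ with kernel $P_i$ and stationary distribution $\pi_i$. The chains are independent and start arbitrarily. At time $t$, the agent has access to $A_i(x^i_t)\in\mathbb R^{d\times d}$ and $b_i(x^i_t)\in\mathbb R^d$. Let $G_i:=[A_i,\,b_i]$, and let $\bar A_i,\bar b_i,\bar G_i$ be the means under $\pi_i$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

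The mixing time of a kernel $P$ is the least $t\ge1$ with $\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le1/4$. If it is at most an integer $\tau$, then [15, Sec. 4.5]
$$\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}.\tag{1}$$

We make three assumptions.

$\mathcal A_1$. **Mixing:** There are integers $1\le\tau_1\le\dots\le\tau_N\le T$, called the *profile*, such that after some unknown relabeling, agent $i$ has mixing time at most $\tau_i$.

$\mathcal A_2$. **Boundedness:** $\|A_i(x)\|\le1$, $\|A_i(x)-\bar A_i\|_F\le2$, and $\|b_i(x)\|\le1$ for all $i$ and $x$.

$\mathcal A_3$. **Stability:** For some unknown $\lambda\in(0,1]$, we have $\theta^\top\bar A_i\theta\ge\lambda\|\theta\|^2$ for all $i$ and $\theta$.

These cover steady-state means ($A_i=I$) and least-squares regression with normalized data. They also cover on-policy discounted TD(0) with linearly independent features, $\|\phi\|\le1$, and rewards $|\mathcal R_i|\le1$. In that case $x=(s,a,s')$, $A_i(x)=\frac12\phi(s)(\phi(s)-\gamma\phi(s'))^\top$, and $b_i(x)=\frac12\mathcal R_i(s,a)\phi(s)$.

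For a nonempty $S\subseteq[N]$, let $\bar A_S$ and $\bar b_S$ be the averages over $i\in S$, and let $\theta_S:=\bar A_S^{-1}\bar b_S$. Our goal is to estimate $\theta^*:=\theta_{[N]}$. The heterogeneity gap is $\varepsilon:=\max_i\|\bar A_i\theta^*-\bar b_i\|$. It vanishes when the agents share a solution, whatever their mixing times. By $\mathcal A_3$,
$$\|\theta_S\|\le1/\lambda,\qquad\|\theta_S-\theta^*\|\le\varepsilon/\lambda.\tag{2}$$

The lower bound concerns the simplest case. Let $\mathfrak C(\tau)$ be the class of instances that satisfy $\mathcal A_1$ with $d=1$, $A_i\equiv1$, $b_i(x)\in\{-1,1\}$, and $\varepsilon=0$. Here $\theta^*$ is a common average reward.

## III. Main Results

Algorithm 1 takes an integer $K$, for which a universal choice is $K=\lceil T^{1-\beta}\rceil$ with any fixed $\beta\in(1/2,1)$. It uses two universal constants $c_0$ and $c_1$, with $c_0$ an even integer, which are fixed in the proof of Lemma IV.3. Let
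$$\ell:=\lceil\ln(NT)\rceil,\qquad R:=c_0\ell,\qquad w:=\lfloor T/(8KR)\rfloor,\qquad J:=\lfloor\log_2N\rfloor.$$

Time is divided into $4KR$ rounds of $2w$ steps. The last $w$ steps of a round form its *window*, and $\hat G^i=[\hat A^i,\hat b^i]$ is agent $i$'s average of $G_i$ over that window. This matrix is never stored, because it only multiplies vectors that are known before the window starts.

> **Algorithm 1: RankFedSA**
>
> **Phase 1 (scores).** Each agent $i$ sets $v_i=0$. For $k=0,\dots,KR-1$, it draws $\xi$ uniformly from $\{-1,1\}^{d+1}$, uses two new rounds with averages $\hat G^i$ and $\hat G'^i$, and sets
> $$v_i\leftarrow v_i+\tfrac1{k+1}\big[\|(\hat G^i-\hat G'^i)\xi\|^2-v_i\big].$$
> For $j=0,\dots,J$, the server lets $S_j$ be the $2^j$ agents with the smallest scores $v_i$.
>
> **Phase 2 (averaged runs).** For $r=1,\dots,R$, and for all $j$ in parallel, start from $\theta_0=0$ and use $2K$ new rounds, one per step, to compute
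> $$\theta_{k+1}=\theta_k+\frac{1}{\sqrt K\,|S_j|}\sum_{i\in S_j}(\hat b^i-\hat A^i\theta_k),\qquad Y_{j,r}=\frac1K\sum_{k=K}^{2K-1}\theta_k.$$
> Maintain $\bar Y_j=\frac1R\sum_rY_{j,r}$ and $s_j^2=\frac1R\sum_r\|Y_{j,r}-\bar Y_j\|^2$.
>
> **Phase 3 (reconciliation).** Let $\mathcal B_j$ be the closed ball with center $\bar Y_j$ and radius $c_1s_j$. Project the origin successively onto $\mathcal B_0,\mathcal B_1,\dots,\mathcal B_J$, and then onto $\{\|\theta\|\le T\}$. Output the result $\hat\theta$.

The first two phases adapt the idea of [1]. The auxiliary quantity is now each agent's noise level, again estimated by a running mean that ignores the iterate. PR averaging makes each $Y_{j,r}$ nearly a linear statistic of the noise. As a result, the spread of a few restarts reveals its error without knowledge of $\lambda$. The last phase lets large coalitions overrule small ones whose members only looked fast. It is a variant of Lepski's method [16]. The random probe $\xi$ is Hutchinson's [17], and tail averaging for TD learning was studied in [18].

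Table II lists the remaining notation.

**Table II. Constants.**

| Symbol | Value | Symbol | Value |
|---|---|---|---|
| $f_m$ | $\tau_m/(mT)$ | $h_m$ | $\sum_{i>N-m}\tau_i^2/(mT)^2$ |
| $\Psi$ | $\min_{m\in[N]}(f_m+h_m)$ | $\Psi_{\rm or}$ | $1/(T\sum_i\tau_i^{-1})$ |
| $\Gamma$ | $2(1+\max_S\Vert\theta_S\Vert)/\lambda$ | $U_m$ | $\ell^4\Gamma^2\tau_N^2/(mKw)^2$ |
| $H$ | $1+\ln N$ | $k_0$ | $\lceil\log_2(16N)\rceil$ |

By (2), $\Gamma\le2(1+\|\theta^*\|+\varepsilon/\lambda)/\lambda$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Numbered constants are universal and fixed.

**Theorem III.1 (Upper bound).** *Assume $\mathcal A_1$–$\mathcal A_3$. There is a universal $C_0$ such that, whenever*
$$C_0(\lambda^{-6}+\lambda^{-2}\ell^2)\le K\le\frac{T}{C_0\,\tau_N\,\ell^2},\tag{3}$$
*RankFedSA satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\Gamma^2\min_{m\in[N]}\big(\ell f_m+\ell^6h_m\big)+\frac{C\ell\,\varepsilon^2}{\lambda^2}.$$

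**Theorem III.2 (Lower bound).** *Suppose at least $\tau_N^2/T$ indices $i$ satisfy $\tau_i\ge\tau_N/2$. Then every estimator $\hat\theta$ based on the $N$ trajectories and the profile satisfies*
$$\sup_{\mathfrak C(\tau)}\mathbb E(\hat\theta-\theta^*)^2\ge\frac{c\,\Psi}{(1+\ln N)^3}.$$

**Remark III.3.** For $K=\lceil T^{1-\beta}\rceil$, condition (3) is a polynomial burn-in. Its mixing part asks that $T^\beta$ exceed $\tau_N$ by logarithmic factors, as does the burn-in in [1]. Since $\beta$ can be close to one, the theorem covers both sides of the threshold $\sqrt T$.

**Remark III.4.** If the labels are known, the optimal rate on $\mathfrak C(\tau)$ is $\Psi_{\rm or}$ once the chains have mixed. Weights proportional to $1/\tau_i$ attain it by Lemma IV.7, and Lemma IV.5 gives the converse. Now, any increasing positive sequence $(a_i)$ satisfies $\sum_i1/a_i\le H\max_m m/a_m$. Since $h_m\le\tau_N^2/(mT^2)$, we get
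$$\Psi_{\rm or}\le\Psi\le\frac{H}{T\sum_i(\tau_i+\tau_N^2/T)^{-1}}.$$
So being parameter-free costs at most an increase of every mixing time by $\tau_N^2/T$, up to logarithms. In particular, $\Psi\le2H\Psi_{\rm or}$ when $\tau_N^2\le T\tau_1$.

**Remark III.5.** The condition in Theorem III.2 holds automatically when $\tau_N\le\sqrt T$. It also holds for any fixed mixture of agent types once $N$ is large. It cannot simply be dropped. For the profile $(1,1,\tau_3)$, the median of the three time averages has error $O(1/T)$, while $\Psi\ge\tau_3^2/(9T^2)$. We do not determine the minimax rate for all profiles with so few slowest agents.

## IV. Proofs

Section IV-A derives both theorems from six intermediate lemmas. Section IV-B proves these lemmas using three technical results, which are established in Section IV-C.

### A. Proofs of Theorems III.1 and III.2

For the upper bound, we assume (3) and label the agents as in $\mathcal A_1$. For large $C_0$, (2) and (3) give
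$$w\ge8\tau_N\ell,\qquad Kw\ge cT/\ell,\qquad\|\theta^*\|\le T.\tag{4}$$

Under the *ideal law*, all windows are independent and each is a stationary stretch of its agent's chain. This is the usual independent-block device [19].

**Lemma IV.1.** *The true and ideal laws of the windows differ by at most $(NT)^{-4}$ in total variation.*

The next two lemmas refer to the ideal law. Let $\sigma_i^2:=\mathbb E\|\hat G^i-\bar G_i\|_F^2$. The first lemma bounds the variance that a chain can conceal.

**Lemma IV.2.** *We have $\mathbb Ev_i\le C\tau_i/w$. Moreover, with probability at least $1-Ne^{-4\ell}$,*
$$\sigma_i^2\le v_i+\frac{C_1\ell^4\tau_i^2}{Kw^2}\quad\text{for all }i.\tag{5}$$

**Lemma IV.3.** *Run Phase 2 with a fixed set $S$ of size $m$, and let $s$ and $\mathcal B$ be the resulting spread and ball. Then*
$$\mathbb Es^2\le\frac{4\Gamma^2}{m^2K}\sum_{i\in S}\sigma_i^2+4U_m.$$
*Moreover, $\operatorname{dist}(\theta_S,\mathcal B)^2\le32U_m$ with probability at least $1-2e^{-4\ell}$.*

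**Lemma IV.4.** *The projection $\Pi$ onto a nonempty closed convex set $\mathcal B$ satisfies $\|\Pi u-\theta\|^2\le\|u-\theta\|^2+\operatorname{dist}(\theta,\mathcal B)^2$ for all $u$ and $\theta$.*

***Proof of Theorem III.1.*** Work first under the ideal law. Let $\mathcal E_1$ be the event (5). Let $\mathcal E_2$ be the event that $\operatorname{dist}(\theta_{S_j},\mathcal B_j)^2\le32U_{2^j}$ for all $j$. Phase 2 uses windows that are independent of Phase 1, so Lemma IV.3 applies conditionally on Phase 1. Hence $\mathbb P(\mathcal E_2^c)\le2(J+1)e^{-4\ell}$.

Fix $m=2^j$. After the projection onto $\mathcal B_j$, the distance to $\theta^*$ is at most $2c_1s_j+\operatorname{dist}(\theta^*,\mathcal B_j)$. Therefore, on $\mathcal E_2$,
$$\|\hat\theta-\theta^*\|^2\overset{(a)}{\le}8c_1^2s_j^2+2\sum_{j'=j}^J\operatorname{dist}(\theta^*,\mathcal B_{j'})^2\overset{(b)}{\le}Cs_j^2+CU_m+\frac{C\ell\varepsilon^2}{\lambda^2},$$
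where (a) uses Lemma IV.4 and $\|\theta^*\|\le T$, while (b) uses (2) and the geometric decay of $U_{2^{j'}}$.

Since $S_j$ holds the $m$ smallest scores, $\sum_{i\in S_j}v_i\le\sum_{i\le m}v_i$. Also, $\sum_{i\in S_j}\tau_i^2\le\sum_{i>N-m}\tau_i^2$. Consequently,
$$\mathbb E[1_{\mathcal E_1}s_j^2]+U_m\overset{(a)}{\le}\frac{C\Gamma^2}{m^2K}\Big[\frac{m\tau_m}{w}+\frac{\ell^4}{Kw^2}\sum_{i>N-m}\tau_i^2\Big]+5U_m\overset{(b)}{\le}C\Gamma^2(\ell f_m+\ell^6h_m),$$
where (a) follows from Lemmas IV.2 and IV.3, and (b) from (4).

We always have $\|\hat\theta-\theta^*\|\le2T$. Hence the failure of $\mathcal E_1\cap\mathcal E_2$ and the return to the true law via Lemma IV.1 together add at most $CT^2N(NT)^{-4}\le C/(NT)\le Cf_m$.

This proves the bound when $m$ is a power of two. Rounding any other $m$ down to a power of two increases $f_m$ and $h_m$ by a factor of at most four. ∎

For the lower bound, the *mean* of a chain is the stationary mean of its $\pm1$ reward. The first lemma below makes a single agent uninformative. The second uses $n$ slow agents to conceal a pool of $M$ agents, however fast the others in the pool are.

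**Lemma IV.5.** *Let $1\le\tau\le T$ be an integer and let $0<\delta\le1/2$. There are two chains with mixing times at most $\tau$ and means $\delta$ and $0$, whose trajectory laws have Kullback–Leibler (KL) divergence at most $3T\delta^2/\tau$.*

**Lemma IV.6.** *Let $1\le n\le M\le N$ and $0<L\le T$, and suppose that $n\ge L^2/T$ or $n\ge63M/64$. For a small universal $c_2$, let*
$$0<\delta\le\frac{c_2\sqrt n\,L}{k_0MT}.\tag{6}$$
*For each $\mu\in\{0,\delta\}$, there is a random choice of $M$ chains, all with mean $\mu$ and mixing time at most $\lceil L\rceil$, with the following properties.*

1. *With probability at least $15/16$, all but at most $n$ of the chains have mixing time one.*
2. *The laws of the $M$ trajectories under $\mu=0$ and $\mu=\delta$, averaged over the choice, differ by at most $3/16$ in total variation.*

***Proof of Theorem III.2.*** Let $m$ be the largest index with $h_m\ge\Psi/2$, or $m=0$ if there is none. For $i>m$ we have $f_i\ge\Psi/2$, so
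$$T\sum_{i>m}\tau_i^{-1}\le2H/\Psi.\tag{7}$$

Suppose $m\ge1$. Since $\sum_{n\le m}\tau_{N-n+1}^2\le H\max_{n\le m}n\tau_{N-n+1}^2$, some $n_1\le m$ satisfies
$$n_1\tau_{N-n_1+1}^2\ge m^2T^2\Psi/(2H).$$
Let $n_0\ge\tau_N^2/T$ be the number of indices with $\tau_i\ge\tau_N/2$. We choose $n$ and $L$ as follows.

- If $n_1\ge n_0$, set $n=n_1$ and $L=\tau_{N-n_1+1}$.
- If $n_1<n_0$, set $n=\min\{n_0,63m\}\ge n_1$ and $L=\tau_N/2$.

Let the pool be the union of the first $m$ and the last $n$ indices. Its size is $M\le m+n\le64m$, and its last $n$ indices have $\tau_i\ge\lceil L\rceil$. Either $n\ge n_0\ge L^2/T$, or $n=63m\ge63M/64$. In both cases,
$$\frac{nL^2}{M^2T^2}\ge\frac{c\,\Psi}{H}.\tag{8}$$
If $m=0$, the pool is empty.

Set $\delta^2=c_3\Psi/(Hk_0^2)$ with $c_3$ small. Then $\delta\le1/2$ because $\Psi\le2$, and (8) gives (6). Under hypothesis $\mu\in\{0,\delta\}$, draw the pool's chains from Lemma IV.6, and give every other agent its chain from Lemma IV.5.

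By (7), the agents outside the pool contribute a KL divergence of at most $6H\delta^2/\Psi\le6c_3$. By Pinsker's inequality, they contribute at most $1/16$ in total variation. The two data laws thus differ by at most $1/4$. Hence the probabilities of $\{|\hat\theta-\mu|\ge\delta/2\}$ under the two hypotheses sum to at least $3/4$.

On the event in part 1 of Lemma IV.6, we can relabel the pool so that its slow chains occupy indices among the last $n$. The instance then lies in $\mathfrak C(\tau)$. Discarding the two complementary events lowers the sum by at most $1/8$. So some instance in $\mathfrak C(\tau)$ has $\mathbb P(|\hat\theta-\theta^*|\ge\delta/2)\ge5/16$. Since $k_0\le CH$, the claim follows. ∎

### B. Proofs of the Intermediate Lemmas

The upper-bound lemmas rest on the following two results.

**Lemma IV.7.** *Let $(x_t)$ be stationary with mixing time at most $\tau$. Let $F$ take values in a Euclidean space, with $\pi F=0$ and $\|F\|\le1$. For $w\le T$, let $\bar F=\frac1w\sum_{t=1}^wF(x_t)$ and $\sigma^2=\mathbb E\|\bar F\|^2$. Then $\sigma^2\le8\tau/w$ and*
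$$\mathbb E\|\bar F\|^4\le C\sigma^2\Big(\ell\sigma^2+\frac{\ell^4\tau^2}{w^2}\Big)+4(NT)^{-4}.$$

**Lemma IV.8.** *Under the ideal law, let $Y$ be the output of one run of Phase 2 with a fixed set $S$ of size $m$. Then $Y-\theta_S=W+\Xi$, where $\mathbb EW=0$ and $V:=\mathbb E\|W\|^2$ satisfies*
$$V\le\frac{\Gamma^2}{m^2K}\sum_{i\in S}\sigma_i^2,\qquad\mathbb E\|W\|^4\le C_2(V+U_m)^2,\qquad\mathbb E\|\Xi\|^2\le\frac{18}{\sqrt{C_0}}(V+U_m).$$
*The constant $C_2\ge1$ does not depend on $c_0$, $c_1$, or $C_0$.*

*Proof of Lemma IV.1.* Each window is preceded by $w$ unused steps. By (1), given the earlier windows, its first state has a law within $2^{-\lfloor w/\tau_N\rfloor}\le2^{-8\ell}$ of stationarity. Couple the windows one after another. There are at most $NT$ of them, and $NT\,2^{-8\ell}\le(NT)^{-4}$. ∎

*Proof of Lemma IV.2.* The score $v_i$ is the mean of $KR$ independent copies of $u=\|(\hat G^i-\hat G'^i)\xi\|^2$. For a fixed matrix $G$, we have $\mathbb E\|G\xi\|^2=\|G\|_F^2$ and $\mathbb E\|G\xi\|^4\le3\|G\|_F^4$. Apply Lemma IV.7 to $F=(G_i-\bar G_i)/3$. This gives $\mathbb Eu=2\sigma_i^2\le C\tau_i/w$ and
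$$\mathbb Eu^2\le C\big[\ell\sigma_i^4+\sigma_i^2\ell^4\tau_i^2/w^2+(NT)^{-4}\big].$$

Inequality (5) is trivial unless $\sigma_i^2>C_1\ell^4\tau_i^2/(Kw^2)$. In that case $\sigma_i^2\ge T^{-2}$, so $\mathbb Eu^2\le C\sigma_i^4(\ell+K/C_1)$.

The mean of $Q$ independent copies of a nonnegative $u$ is at most $\mathbb Eu-t$ with probability at most $\exp(-Qt^2/(2\mathbb Eu^2))$ [20]. Therefore,
$$\mathbb P(v_i\le\sigma_i^2)\le\exp\Big(-\frac{KR}{C(\ell+K/C_1)}\Big)\le e^{-4\ell},$$
where the last step holds for large $C_1$ and $C_0$, since $R\ge\ell$ and $K\ge C_0\ell$. A union bound finishes the proof. ∎

*Proof of Lemma IV.3.* Put $p_0=1/(128C_2)$. Let $c_0\ge64/p_0$ be even, and let $c_1=\sqrt2+32/\sqrt{p_0}$. Take $C_0$ large enough that $\eta:=18/\sqrt{C_0}\le p_0/32$. Write $U=U_m$.

By Lemma IV.8, $\mathbb Es^2\le\mathbb E\|Y-\theta_S\|^2\le4(V+U)$. This gives the first claim.

By Markov's inequality, each run satisfies $\|Y_r-\theta_S\|\le4\sqrt{V+U}$ with probability at least $3/4$. By Hoeffding's inequality, at least half the runs do so, except with probability $e^{-R/8}\le e^{-4\ell}$. One of these runs must have $\|Y_r-\bar Y\|^2\le2s^2$. Hence
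$$\|\bar Y-\theta_S\|\le4\sqrt{V+U}+\sqrt2\,s.\tag{9}$$
If $V\le U$, then (9) proves the second claim.

Suppose $V>U$, and mark a second run by primes. We have $\mathbb E\|W-W'\|^2=2V$ and $\mathbb E\|W-W'\|^4\le64C_2V^2$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P(\|W-W'\|^2\ge V)\ge2p_0,\qquad\mathbb P(\|\Xi-\Xi'\|^2>V/4)\le32\eta\le p_0.$$
Thus $\|Y-Y'\|\ge\sqrt V/2$ with probability at least $p_0$.

Split the runs into $R/2$ pairs. By the Chernoff bound, at least $p_0R/4$ pairs are this far apart, except with probability $e^{-p_0R/16}\le e^{-4\ell}$. Each such pair adds at least $V/8$ to $Rs^2$, so $s^2\ge p_0V/32$. Substituting this in (9) yields $\|\bar Y-\theta_S\|\le c_1s$, that is, $\theta_S\in\mathcal B$. ∎

*Proof of Lemma IV.4.* Translate so that $\theta=0$, and let $p=\Pi u$ and $q=\Pi0$. Then $\langle u-p,q-p\rangle\le0$, so $p$ lies in the ball with diameter $[u,q]$. Hence
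$$\|p\|\le\tfrac12(\|u+q\|+\|u-q\|)\le(\|u\|^2+\|q\|^2)^{1/2}.\qquad∎$$

Both lower-bound lemmas use one family of chains. It has two *regular* states $+,-$ and two *sticky* states $\oplus,\ominus$, and the reward of a state is its sign. Given a distribution $\nu$ on these states and $a\in(0,1]$, the chain starts from $\nu$. From a regular state, it redraws from $\nu$. From a sticky state, it redraws with probability $a$ and otherwise stays.

Its stationary law is proportional to $\nu(x)$ on regular states and to $\nu(x)/a$ on sticky states. Every row of its kernel dominates $a\nu$, so its distance to stationarity after $t$ steps is at most $(1-a)^t$. For $a=\min\{1,2/L\}$, the mixing time is therefore at most $\lceil L\rceil$.

*Proof of Lemma IV.5.* Take $a=\min\{1,2/\tau\}$, and let $\nu$ be supported on the sticky states with mean $\delta$ or $0$. Revealing the redraw times can only increase the divergence. The expected number of draws is at most $1+aT\le3T/\tau$, and each contributes at most $\delta^2$. ∎

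For $|y|\le1/2$ and $q=(q_+,q_-)\ge0$, let $\nu_{y,q}$ be the distribution on $(+,-,\oplus,\ominus)$ proportional to $(\frac{1+y}2,\frac{1-y}2,q_+,q_-)$. We need one more technical result.

**Lemma IV.9.** *If $q,q'\in[0,6/T]^2$ and $q^\circ\in[1/T,6/T]^2$, then, summing over all sequences of length $T$,*
$$\sum\frac{(\nu_{y,q}^{\otimes T}-\nu_{y,q'}^{\otimes T})^2}{\nu_{y,q^\circ}^{\otimes T}}\le CT^2\|q-q'\|^2.$$

*Proof of Lemma IV.6.* The construction combines two classical devices: rare events that move a mean [21], and priors with matching moments [22]. Let $a=\min\{1,2/L\}$, so that $1/T\le a\le2/L$. Write $[y]$ for the unit mass at $y$.

**Step 1: Two priors on the apparent mean.** We choose $y_0\in[\delta,1/2]$, a probability $\rho\ge n/(32M)$, and measures $\zeta_0,\zeta_\delta$ on $[-y_0,y_0]$ with a common mass $\gamma$, such that
$$aTy_0\le1,\qquad\delta\le\gamma y_0\le k_0\delta.\tag{10}$$
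The priors are $\omega_\mu:=([\mu]+\zeta_\mu)/(1+\gamma)$.

*Case A: $n\ge63M/64$.* Take $y_0=\delta$, $\zeta_0=[\delta]$, $\zeta_\delta=[0]$, $\gamma=1$, and $\rho=1/2$. Then $\omega_0=\omega_\delta$, and (10) follows from (6).

*Case B: $n\ge L^2/T$.* Take $y_0=\frac12\min\{L/T,T^{-1/2}\}$, $\gamma=k_0\delta/y_0$, and $\rho=n/(32M)$. Then (10) holds. By (6), for small $c_2$,
$$\gamma\le\frac{2c_2}{M}\max\Big\{\sqrt n,\frac{\sqrt nL}{\sqrt T}\Big\}\le\frac{2c_2n}M\le\rho.$$
In particular, $\delta\le y_0/2$.

Bernstein's inequality states that a polynomial $p$ of degree at most $k_0$ satisfies $|p'(t)|\le k_0(y_0^2-t^2)^{-1/2}\max_{[-y_0,y_0]}|p|$. So the functional $p\mapsto p(\delta)-p(0)$ has norm at most $2\gamma$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[-y_0,y_0]$ with total mass zero and total variation norm at most $2\gamma$. Let $\zeta_0$ and $\zeta_\delta$ be its positive and negative parts, each padded with the same multiple of $[0]$ to reach mass $\gamma$. Then $\omega_0$ and $\omega_\delta$ agree in their first $k_0$ moments.

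Let $\mathsf C_y=\nu_{y,0}^{\otimes T}$ be the law of $T$ signs with mean $y$. Its density with respect to fair signs $(e_t)$ is $\prod_t(1+ye_t)$. In Case B, expand this product in the orthonormal monomials. The two mixtures $\int\mathsf C_y\,d\omega_\mu$ then have squared $L^2$ distance at most $4\sum_{j>k_0}\binom Tjy_0^{2j}\le2\cdot4^{-k_0}$. In Case A they coincide. So in both cases,
$$\Big\|\int\mathsf C_y\,d\omega_0-\int\mathsf C_y\,d\omega_\delta\Big\|_{\rm TV}\le2^{-k_0}\le\frac1{16N}.\tag{11}$$

**Step 2: The chains.** For $|y|\le y_0$ and $\kappa\in\{0,1\}$, let
$$q_\pm(\mu,y,\kappa)=\frac{\kappa/T+a\max\{\pm(\mu-y),0\}}{1\mp\mu}.$$
By (10), these lie in $[0,6/T]$. They satisfy $(y-\mu)+[q_+(1-\mu)-q_-(1+\mu)]/a=0$. Hence the chain built from $\nu_{y,q}$ and $a$ has mean exactly $\mu$.

Let $\bar\omega=(\zeta_0+\zeta_\delta)/(2\gamma)$. Under hypothesis $\mu$, the agents choose their parameters independently:

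- with probability $\rho$, take $\kappa=1$ and $y\sim\bar\omega$;
- otherwise, take $\kappa=0$ and $y\sim\omega_\mu$.

An agent with $\kappa=0$ and $y=\mu$ never visits a sticky state. We give it the kernel with $a=1$, which has mixing time one and the same trajectory law. Call such an agent *fast*.

In Case B, the expected number of agents that are not fast is at most $M(\rho+\gamma)\le n/16$, and Markov's inequality proves part 1. In Case A, the number of fast agents is binomial with parameters $M$ and $1/4$, and we need at least $M-n\le M/64$ of them. This is automatic if $M<64$. Otherwise, Chebyshev's inequality bounds the failure probability by $(3M/16)/(15M/64)^2<1/16$.

**Step 3: Indistinguishability.** Every trajectory in the pool arises from $T$ independent draws from $\nu_{y,q}$ by the same randomized map. It therefore suffices to compare the laws of these draws.

Let $\mathsf Q^\mu_{y,\kappa}=\nu_{y,q(\mu,y,\kappa)}^{\otimes T}$ and $\mathsf N_\mu=\int\mathsf Q^\mu_{y,1}\,d\bar\omega$. One agent's law and its surrogate are
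$$\mathsf P_\mu=\rho\mathsf N_\mu+(1-\rho)\int\mathsf Q^\mu_{y,0}\,d\omega_\mu,\qquad\tilde{\mathsf P}_\mu=\rho\mathsf N_0+(1-\rho)\int\mathsf C_y\,d\omega_\mu.$$
Since $\mathsf Q^\mu_{\mu,0}=\mathsf C_\mu$, their difference equals $\int g_y\,d\bar\omega$, where
$$g_y=\rho(\mathsf Q^\mu_{y,1}-\mathsf Q^0_{y,1})+\frac{1-\rho}{1+\gamma}\,\frac{d\zeta_\mu}{d\bar\omega}(y)\,(\mathsf Q^\mu_{y,0}-\mathsf C_y).$$
We have $d\zeta_\mu/d\bar\omega\le2\gamma$ and $\|q(\mu,y,0)\|\le Cay_0$. Also, $\|q(\mu,y,1)-q(0,y,1)\|\le C(a\delta+\delta/T)\le Ca\delta$. Therefore,
$$\chi^2(\mathsf P_\mu\|\tilde{\mathsf P}_\mu)\overset{(a)}{\le}\frac1\rho\int\sum\frac{g_y^2}{\mathsf Q^0_{y,1}}\,d\bar\omega\overset{(b)}{\le}\frac{Ca^2T^2(\rho\delta+\gamma y_0)^2}{\rho}\overset{(c)}{\le}\frac{CMk_0^2\delta^2T^2}{nL^2}\overset{(d)}{\le}\frac{Cc_2^2}M,$$
where (a) uses $\tilde{\mathsf P}_\mu\ge\rho\mathsf N_0$ and the Cauchy–Schwarz inequality, (b) uses Lemma IV.9, (c) uses (10) and $\rho\ge n/(32M)$, and (d) uses (6).

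The KL divergence is at most $\chi^2$ and is additive over agents. For small $c_2$, Pinsker's inequality thus gives $\|\mathsf P_\mu^{\otimes M}-\tilde{\mathsf P}_\mu^{\otimes M}\|_{\rm TV}\le1/16$ for both values of $\mu$. By (11), $\|\tilde{\mathsf P}_0^{\otimes M}-\tilde{\mathsf P}_\delta^{\otimes M}\|_{\rm TV}\le1/16$. The triangle inequality proves part 2. ∎

### C. Proofs of the Technical Results

*Proof of Lemma IV.7.* By (1), $\|P^tF\|\le2\cdot2^{-\lfloor t/\tau\rfloor}$ pointwise, and these bounds sum to $4\tau$. Summing covariances gives $\sigma^2\le8\tau/w$.

Let $g=\sum_{t\ge0}P^tF$, so that $\|g\|\le4\tau$ and $F=g-Pg$. The martingale differences $D_t=g(x_{t+1})-Pg(x_t)$ satisfy
$$\Big\|\sum_{t\in I}F(x_t)-\sum_{t\in I}D_t\Big\|\le8\tau\quad\text{for every interval }I.\tag{12}$$
With $v=\mathbb E\|D_1\|^2$, this implies $\sqrt{wv}\le w\sigma+8\tau$.

Cut $[w]$ into blocks $I_1,I_2,\dots$ of length $L_0=8\tau\ell$, the last possibly shorter. Let $Z_j=\sum_{t\in I_j}D_t$. By (12), $\|Z_j\|\le2L_0$. Let $\mathcal G_j=\sigma(x_t:t\le jL_0+1)$ for $j\ge1$, and let $\mathcal G_j$ be trivial for $j\le0$.

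Then $\mathbb E[Z_j|\mathcal G_{j-2}]=0$. For $j\ge3$, block $j$ starts $L_0$ steps after the last state in $\mathcal G_{j-2}$, so (1) gives
$$\mathbb E[\|Z_j\|^2|\mathcal G_{j-2}]\le|I_j|v+4L_0^22^{-8\ell}.$$
For $j\le2$, this holds without the last term, by stationarity. Hence the odd blocks and the even blocks each form a martingale whose conditional variances sum to at most $wv+4T^22^{-8\ell}\le wv+1$.

We now use Pinelis's inequality [23, Thm. 3.4] in its Bernstein form. If a Hilbert-space martingale has increments bounded by $B$ and conditional variances summing to at most $\Sigma$, then its norm exceeds $r$ with probability at most $2\exp(-r^2/(2\Sigma+2Br/3))$. Together with (12), this shows that
$$\|\bar F\|\le C(\sigma\sqrt\ell+\tau\ell^2/w)$$
outside an event of probability $4e^{-4\ell}\le4(NT)^{-4}$. Outside that event, bound two of the four factors of $\|\bar F\|^4$ in this way. On it, use $\|\bar F\|\le1$. ∎

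*Proof of Lemma IV.8.* Let $\alpha=K^{-1/2}$ and $\Delta_k=\theta_k-\theta_S$. Let $\hat A_k$ and $\hat b_k$ be the averages over $S$ in step $k$, and let $z_k=\hat b_k-\hat A_k\theta_S$. The pairs $(\hat A_k,z_k)$ are independent and identically distributed, and $\mathbb Ez_k=0$. Write $\varsigma^2=\mathbb E\|z_k\|^2$.

We have $\Delta_{k+1}=\Delta_k-\alpha(\hat A_k\Delta_k-z_k)$, and (3) gives $\alpha\le\lambda/2$. Hence
$$\mathbb E\|\Delta_{k+1}\|^2\le(1-2\alpha\lambda+2\alpha^2)\mathbb E\|\Delta_k\|^2+2\alpha^2\varsigma^2\le(1-\alpha\lambda)\mathbb E\|\Delta_k\|^2+2\alpha^2\varsigma^2.$$
By (2), for $K\le k\le2K$,
$$\mathbb E\|\Delta_k\|^2\le\Lambda:=\lambda^{-2}e^{-\lambda\sqrt K}+2\alpha\varsigma^2/\lambda.$$

Solve the recursion for $\bar A_S\Delta_k$ and average over $K\le k<2K$. This gives $Y-\theta_S=W+\Xi$, with
$$W=\bar A_S^{-1}\frac1K\sum_kz_k,\qquad\Xi=\bar A_S^{-1}\Big[\frac{\Delta_K-\Delta_{2K}}{\sqrt K}-\frac1K\sum_k(\hat A_k-\bar A_S)\Delta_k\Big].$$
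The last sum consists of martingale differences with second moments at most $\Lambda$. Therefore,
$$\mathbb E\|\Xi\|^2\le\frac{9\Lambda}{\lambda^2K}\overset{(a)}{\le}\frac{18V}{\lambda^3\sqrt K}+\frac{9e^{-\lambda\sqrt K}}{\lambda^4K}\overset{(b)}{\le}\frac{18}{\sqrt{C_0}}(V+U_m),$$
where (a) holds because $\|\bar A_S\|\le1$ implies $V\ge\varsigma^2/K$, and (b) uses (3) and $U_m\ge\Gamma^2(NT)^{-2}\ge e^{-2\ell}$.

Next, write $W=\sum_{i\in S}\sum_kX_{i,k}$, where
$$X_{i,k}=\frac1{mK}\bar A_S^{-1}\big[(\hat b^i_k-\bar b_i)-(\hat A^i_k-\bar A_i)\theta_S\big].$$
These vectors are independent and centered, and $\mathbb E\|X_{i,k}\|^2\le\Gamma^2\sigma_i^2/(mK)^2$. This gives the bound on $V$.

Each $mKX_{i,k}/\Gamma$ is a window average of the kind treated in Lemma IV.7. Also, $\mathbb E\|X_{i,k}\|^2\le V/K$, since this quantity does not depend on $k$. Expanding the fourth power of an independent sum, we get
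$$\mathbb E\|W\|^4\le3V^2+\sum_{i,k}\mathbb E\|X_{i,k}\|^4\le3V^2+CV\Big(\frac{\ell V}K+U_m\Big)+\frac{4\Gamma^4}{(NT)^4}.$$
Since $K\ge\ell$ and $U_m\ge\Gamma^2(NT)^{-2}$, the right side is at most $C_2(V+U_m)^2$. ∎

*Proof of Lemma IV.9.* Work in $L^2(\nu_{y,q^\circ})$, and let $\varphi$ and $\varphi'$ be the densities of $\nu_{y,q}$ and $\nu_{y,q'}$. On the regular states, they differ by at most $C\|q-q'\|$. Each sticky state has reference mass at least $c/T$, and the two masses there differ by at most $C\|q-q'\|$. Hence $\psi:=\varphi'-\varphi$ satisfies $\|\psi\|^2\le CT\|q-q'\|^2$.

The same estimate with $q^\circ$ in place of one argument shows that $\varphi_t:=\varphi+t\psi$ satisfies $\|\varphi_t-1\|^2\le C/T$ for $t\in[0,1]$. Since $\psi$ and $\varphi_t-1$ have mean zero, we get $1\le\|\varphi_t\|^2\le1+C/T$ and $\langle\psi,\varphi_t\rangle^2\le C\|\psi\|^2/T$. Therefore,
$$\Big\|\frac d{dt}\varphi_t^{\otimes T}\Big\|^2=T\|\psi\|^2\|\varphi_t\|^{2T-2}+T(T-1)\langle\psi,\varphi_t\rangle^2\|\varphi_t\|^{2T-4}\le CT\|\psi\|^2.$$
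Integrating over $t$ completes the proof. ∎

## V. An Illustration

Suppose half the agents draw independent samples and the other half have mixing time $T^{e}$, where $0<e<\beta$. Let $N\ge2T^{2e-1}$ be polynomial in $T$. Both theorems apply for large $T$, and $\Psi$ is of order $(1+T^{2e-1})/(NT)$.

Table III shows $N$ times the worst-case error for the average reward, without logarithms. Its entries are theoretical rates; we ran no simulations.

**Table III. Rates for two types of agents.**

| Slow mixing time | Equal weights | RankFedSA (optimal without labels) | Labels known |
|---|---|---|---|
| $T^{1/4}$ | $T^{-3/4}$ | $T^{-1}$ | $T^{-1}$ |
| $T^{1/2}$ | $T^{-1/2}$ | $T^{-1}$ | $T^{-1}$ |
| $T^{3/4}$ | $T^{-1/4}$ | $T^{-1/2}$ | $T^{-1}$ |

In the last row, every chain mixes many times within the run, and half the agents are ideal. Even so, every method that lacks the labels loses a factor of order $\sqrt T$, up to logarithms.

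## VI. Conclusion and Future Directions

A federation need not learn at the pace of its slowest chain. Running means, universal stepsizes, and PR averaging suffice to use all its effective samples, up to logarithms, as long as the mixing times stay below $\sqrt T$. Beyond that threshold, slow chains can pass for fast ones. The resulting cost is the term $h_m$, and it is unavoidable once the slowest class has $\tau_N^2/T$ members.

Three questions remain. The first is the minimax rate when the slowest class is smaller, and whether one algorithm can attain it without knowing the profile. The second is the exact power of the logarithms. The third is the extension to nonlinear updates such as Q-learning, where the averaged iterate is biased and restarts alone may not reveal its error.
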